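# The exact cost of bounded coefficients in Fourier and Legendre frame approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fourier or Legendre basis of a cube restricts to a frame on a subdomain. Analytic functions can be approximated geometrically fast in such a frame, but the coefficients may be very large. We determine the worst-case accuracy that remains when the coefficient norm may not exceed $\kappa$ times the $L^2$ norm of the function. Let the subdomain be convex and origin-symmetric with analytic boundary, in any dimension, and let the functions be bounded and holomorphic on a Bernstein–Walsh neighbourhood of it. Then the least worst-case error of any method of degree $N$ is $\exp(-(\frac32+o(1))\Gamma(\kappa)N^{1/3})$. Here $\kappa>1$ is fixed or grows at most like $\exp(N^{1-\epsilon})$, and $\Gamma$ is given explicitly by the boundary geometry and the top eigenvalue of a Bessel kernel. Linear methods attain this exponent. For dual frames with a fixed upper frame bound $\kappa^2$, the optimal decay exponent of the coefficients is exactly two thirds as large. On Lipschitz domains we determine the order of the error exponent up to a logarithmic factor.

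**Keywords:** frames, dual frames, Fourier extension, stability, Hankel operators

**AMS subject classifications:** 42C15, 41A10, 41A25, 41A44, 47B35

## 1 Introduction

A convenient way to approximate a function on a domain $\Omega$ is to use an orthonormal basis of a surrounding cube. The restricted basis is a frame, and its truncations are nearly linearly dependent. Regularization makes computation with it possible [2, 3], but the computed coefficients can be many orders of magnitude larger than the function.

Prompted by a question of Daubechies, Adcock and Seifi [5] introduced two adaptive methods that control the coefficients, and observed little loss of accuracy in examples. This leaves a basic question: how accurate can a frame approximation with bounded coefficients be? We answer it to leading order in the exponent, for analytic functions on symmetric convex domains with analytic boundary.

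### 1.1 Background

Let $D=(-1,1)^d$ and $\overline\Omega\subset D$. Let $\{\phi_n\}$ be the orthonormal Fourier or tensor Legendre basis of $L^2(D)$, and let $X_N=\operatorname{span}\{\phi_n:|n|_\infty\le N\}$. We write $\|\cdot\|_\Omega$ and $\|\cdot\|_D$ for $L^2$ norms. The coefficient vector of $p\in X_N$ has Euclidean norm $\|p\|_D$.

The method ASVD2 of [5] returns $p$ with $\|p\|_D\le c\|f\|_\Omega$, where $c$ is chosen by the user. The method ASVD1 satisfies the same bound with $c\sqrt{\dim X_N}$ in place of $c$. To measure the best that any such method can do, let $\mathcal A$ be the unit ball of $H^\infty(U)$, where $U$ is a complex neighbourhood of $\overline\Omega$, and set

$$E_N(\kappa)=\sup_{f\in\mathcal A}\ \min\{\|f-p\|_\Omega:\ p\in X_N,\ \|p\|_D\le\kappa\|f\|_\Omega\}.$$

For linear maps $R:L^2(\Omega)\to X_N$, the corresponding quantity is

$$E_N^{\rm lin}(\kappa)=\inf_{\|R\|\le\kappa}\ \sup_{f\in\mathcal A}\|f-Rf\|_\Omega\ \ge\ E_N(\kappa).$$

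### 1.2 New contributions

Suppose that $\Omega$ is convex and origin-symmetric with analytic boundary, and that $U=U_r$ is the analogue for $\Omega$ of the Bernstein ellipse with parameter $e^r$. Let $b(t)$ be the largest eigenvalue of the integral operator on $L^2(0,1)$ with kernel

$$t\sqrt{uv}\,I_0(tuv),$$

where $I_0$ is the modified Bessel function. For $\kappa>1$ define $t(\kappa)$ and $\Gamma(\kappa)$ by

$$1+b(t(\kappa))^2=\kappa^2,\qquad \Gamma(\kappa)=\Big(\frac{\pi r^2\,t(\kappa)^2}{2\Theta}\Big)^{1/3}.\tag{1.1}$$

The constant $\Theta$, defined in (2.2), depends only on $\Omega$ and the basis. Our main result is

$$\log\frac1{E_N(\kappa)}\ \sim\ \log\frac1{E^{\rm lin}_N(\kappa)}\ \sim\ \frac32\,\Gamma(\kappa)\,N^{1/3}.\tag{1.2}$$

It holds in every dimension, both for fixed $\kappa$ and for $\kappa$ growing as fast as $\exp(N^{1-\epsilon})$. In particular, adapting the method to $f$ does not improve the worst-case exponent.

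We also solve the corresponding problem for dual frames, where one coefficient sequence serves all $N$. Among dual frames with upper frame bound $\kappa^2$, the supremum of the $\gamma$ for which the coefficients of every $f\in\mathcal A$ are $O(\exp(-\gamma|n|_\infty^{1/3}))$ is $\Gamma(\kappa)$.

The mechanism is as follows. An approximation that is very accurate on $\Omega$ must follow the analytic continuation of $f$ through a thin layer outside $\Omega$. We find the exact width of this layer, and $b(t)$ measures how much polynomials can grow in it. Beyond the layer the approximation is free. Nehari's theorem shows that this freedom can be used linearly at no further cost in norm.

### 1.3 Remarks

The closest lower bounds are the impossibility theorems of Platte, Trefethen and Kuijlaars [16] and their successors [1, 6], from which we take the use of polynomials as test functions. In those theorems the obstruction comes from the sampled data. Ours applies even when $f$ is known exactly.

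Upper bounds for regularized frame approximations appear in [2, 3, 4, 6]. Geometric or nearly geometric convergence with bounded extensions is obtained in [8, 20], but with bounds that involve stronger norms of $f$ than $\|f\|_\Omega$. Epstein, Fryklund and Jiang [9] optimize the norm of a finite-order reflection formula using Chebyshev polynomials. None of these works determines $E_N(\kappa)$ or the optimal dual frames.

Extending a polynomial expansion term by term, with cutoffs of width $j^{-2}$, is due to Mityagin [13] and Pawłucki and Pleśniak [15]. The layer width comes from the classical theory of outer functions [10], where it is the delay of a minimum-phase filter. The kernel defining $b$ is Slepian's circular prolate kernel [19] at imaginary bandwidth.

Formula (1.2) is a worst-case, asymptotic statement, and we do not quantify its remainder. It does not prevent a nonlinear method from converging faster for a given $f$. Corollary 5.3 shows that a well-conditioned method cannot do so for all $f$.

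## 2 Preliminaries

### 2.1 Frames and dual frames

The Fourier basis is $2^{-d/2}e^{i\pi n\cdot x}$, $n\in\mathbb Z^d$. Put $h(s)=s/\pi$ in the Fourier case and $h(s)=\sin s$ in the Legendre case. After the substitution $x_i=h(s)$, each element of $X_N$ is a trigonometric polynomial of degree at most $N$ in $s$. We write $S_N$ for the orthogonal projection onto $X_N$, and dist for distance in $L^2(D)$.

Dual frames $\{\psi_n\}$ of $\{\phi_n|_\Omega\}$ correspond to bounded linear operators $\mathcal E:L^2(\Omega)\to L^2(D)$ with $\mathcal Ef=f$ on $\Omega$, through

$$\mathcal Ef=\sum_n\langle f,\psi_n\rangle\phi_n,\qquad \psi_n=\mathcal E^*\phi_n.$$

The optimal upper frame bound is $\|\mathcal E\|^2$. The canonical dual is extension by zero.

### 2.2 Domains and constants

Except in Theorem 5.4, $\Omega$ is open, convex and origin-symmetric, with real-analytic boundary. For $d=1$ it is an interval $(-a,a)$. Its Minkowski functional $\varrho$ is analytic away from $0$, and $\Omega=\{\varrho<1\}$. In polar coordinates $x=\varrho y$, $y\in\partial\Omega$, we write $dx=\varrho^{d-1}d\varrho\,d\mu(y)$.

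Let $\mathcal B_r$ be the open ellipse with foci $\pm1$ and sum of semi-axes $e^r$, where $r>0$. Set

$$U_r=\{z\in\mathbb C^d:\ \nabla\varrho(y)\cdot z\in\mathcal B_r\ \text{ for all } y\in\partial\Omega\}.$$

By the Lundin–Baran formula [7, 12], a polynomial $q$ of total degree at most $k$ satisfies $|q|\le e^{rk}\max_{\overline\Omega}|q|$ on $U_r$. With Nikolskii's inequality this gives, for $k\ge1$,

$$\sup_{U_r}|q|\le Ck^de^{rk}\|q\|_\Omega.\tag{2.1}$$

The geometric constant is

$$\Theta=\frac1\pi\max_{y\in\partial\Omega,\ i}|\partial_i\varrho(y)|\quad\text{(Fourier)},\qquad \Theta=\max_{y\in\partial\Omega,\ i}\sqrt{1-y_i^2}\,|\partial_i\varrho(y)|\quad\text{(Legendre)}.\tag{2.2}$$

In both cases it is the largest value of $|\partial_s\varrho|$ on $\partial\Omega$, over the substitutions $x_i=h(s)$.

By scaling, $b(t)$ is the norm of the operator $L^2(0,1)\to L^2(0,t)$ with kernel $\sqrt{uv}I_0(uv)$. It is continuous and increases strictly from $0$ to $\infty$. The bound $I_0(w)\le e^w$ and test functions supported near $u=1$ give $\log b(t)\sim t$. Hence $t(\kappa)\sim\log\kappa$ as $\kappa\to\infty$.

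We use the Gevrey classes $G^\sigma$, $\sigma>1$ [17]. They contain cutoff functions and are stable under products and analytic substitutions. Their compactly supported members have Fourier transforms $O(e^{-c|\xi|^{1/\sigma}})$. These facts hold uniformly on bounded families.

## 3 Optimal frame approximations

### 3.1 Radial expansions

The orthonormal polynomials for the weight $|s|^{d-1}$ on $(-1,1)$ are

$$Q_j(s)=\sqrt{j+d/2}\;s^{e}P_n^{(0,\beta)}(2s^2-1),\qquad j=2n+e,\quad e\in\{0,1\},\quad\beta=d/2-1+e.$$

The Jacobi polynomial has the expansion

$$P_n^{(0,\beta)}(2s^2-1)=\sum_{l=0}^n\frac{(s^2-1)^l}{(l!)^2}\prod_{i<l}(n-i)(n+\beta+1+i).$$

Each factor in the product is at most $(j+d/2)^2/4$. Therefore

$$|Q_j(s)|\le\sqrt{j+d/2}\,|s|^e\,I_0\big((j+d/2)|s^2-1|^{1/2}\big),\qquad s\in\mathbb C.\tag{3.1}$$

Termwise convergence also gives, uniformly for bounded $jv$,

$$Q_j(1+v^2/2)=\sqrt j\,\big(I_0(jv)+o(1)\big),\qquad j\to\infty.\tag{3.2}$$

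For $f\in L^2(\Omega)$ and $y\in\partial\Omega$, put $f_j(y)=\int_{-1}^1f(sy)Q_j(s)|s|^{d-1}ds$. Then $f_j(-y)=(-1)^jf_j(y)$ and $\sum_j\int|f_j|^2d\mu=2\|f\|_\Omega^2$. Our extensions have the form

$$\mathcal Ef=f\ \text{ on }\Omega,\qquad \mathcal Ef(\varrho y)=\zeta(\varrho)\sum_j\chi_j(\varrho)f_j(y)Q_j(\varrho)\quad(\varrho\ge1).\tag{3.3}$$

Here $\zeta\in G^\sigma$, with $1<\sigma<3$, takes values in $[0,1]$, equals $1$ near $1$, and is supported in $|\varrho-1|<\epsilon_0$. The width $\epsilon_0$ is fixed in Lemma 6.3. It remains to choose the $\chi_j$.

### 3.2 Profiles and filters

A *profile* is a smooth function $m:\mathbb R\to\mathbb C$ that equals $1$ on $(-\infty,1]$ and vanishes on a neighbourhood of $[T,\infty)$ for some $T$. Given $t>0$, let $\mathcal K$ be the operator on $L^2(0,\infty)$ with kernel $K(uv)$, where $K(w)=\sqrt w\,I_0(w)\,m(w^2/t^2)$.

**Lemma 3.1.** *For all $t,\delta>0$ there is a profile with $\|\mathcal K\|\le b(t)+\delta$.*

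A *weight* is an even function $\omega\ge0$ that vanishes near $0$, is nondecreasing on $[0,\infty)$, and satisfies $|\omega(\xi)-\omega(\xi')|\le C|\xi-\xi'|^{1/3}$. Its *delay* is

$$\tau(\omega)=\frac1\pi\int_{\mathbb R}\frac{\omega(\xi)}{\xi^2}\,d\xi.$$

For example, $(|\xi|^{1/3}-1)_+$ has delay $1/\pi$. A smoothed step of height $H$ at $|\xi|=\xi_0$ has delay close to $2H/(\pi\xi_0)$.

**Lemma 3.2.** *Let $m$ be a profile, $\omega$ a weight with $\tau(\omega)<1$, and $\delta>0$. There are functions $m_L$, $L\ge1$, equal to $1$ on $(-\infty,0]$, such that $m_L\to m$ uniformly as $L\to\infty$ and*

$$|m_L(u)|\le Ce^{-cLu}\quad(u\ge T),\qquad |\widehat{m_L'}(\xi)|\le\frac{C}{1+\xi^2}\min\big\{1,\ e^{\delta L-L\omega(\xi/L)}\big\}.$$

### 3.3 Methods

Fix $t>0$, a profile $m$ and a small $\delta>0$, and put $\lambda=1-\delta$.

**Definition 3.3 (dual frame).** Fix a large $J$. For $j\ge J$ let

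$$\ell_j=\frac{t^2}{2j^2},\qquad\chi_j(\varrho)=m_{rj}\Big(\frac{\varrho-1}{\ell_j}\Big),$$

using the weight $((\pi\lambda|\xi|)^{1/3}-1)_+$, whose delay is $\lambda$. For $j<J$ let $\chi_j\in G^\sigma$ take values in $[0,1]$, equal $1$ for $\varrho\le1$, and vanish for $\varrho\ge1+J^{-3}$. The dual frame is $\psi_n=\mathcal E^*\phi_n$.

**Definition 3.4 (linear method of degree $N$).** Put

$$L=\frac32\Big(\frac{\pi r^2t^2N}{2\Theta}\Big)^{1/3},\qquad J=\lceil\delta L/r\rceil,\qquad \ell_j=\begin{cases}2\Theta L/(\pi N),&j<J,\\ t^2/(2j^2),&J\le j\le L/r.\end{cases}$$

For $j\le L/r$ let $\chi_j(\varrho)=m_L((\varrho-1)/\ell_j)$, using a weight $\omega_j$ with delay less than $1$ and

$$\omega_j(\lambda\xi_j)\ge\frac\pi2\lambda^2\xi_j,\qquad\text{where }\ \xi_j=\frac{N\ell_j}{\Theta L}.\tag{3.4}$$

For $j>L/r$ let $\chi_j=0$. The method is $R_N=S_N\mathcal E$.

The numbers $\xi_j$ lie in a compact subset of $(0,\infty)$ that depends only on $\delta$. Hence a fixed finite family of smoothed steps suffices for (3.4), and we use such a family. Since $u^2(1-u)\le4/27$ on $[0,1]$, we also have

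$$\frac\pi2L\xi_j\ge L-rj.\tag{3.5}$$

Indeed, the left side is $L$ for $j<J$ and $4L^3/(27r^2j^2)$ for $j\ge J$.

## 4 Examples

### 4.1 The Legendre frame on an interval

The main example of [5] has $\Omega=(-\frac12,\frac12)$, so $\Theta=\sqrt3$. Without a coefficient bound, accuracy $\varepsilon$ on $\mathcal A$ needs degree $N\sim r^{-1}\log(1/\varepsilon)$. With a fixed bound $\kappa$, formula (1.2) gives

$$N\sim\frac{16\sqrt3}{27\pi}\,\frac{\log^3(1/\varepsilon)}{r^2\,t(\kappa)^2}.$$

This is a lower bound for ASVD2 with $c=\kappa$, however its truncation threshold is chosen. For ASVD1 we have $\kappa\asymp\sqrt N$ and $t(\kappa)\sim\frac12\log N$. Its worst-case error is therefore at least

$$\exp\Big(-\big(\tfrac32+o(1)\big)\Big(\frac{\pi r^2N\log^2N}{8\sqrt3}\Big)^{1/3}\Big).$$

### 4.2 Balls

For the ball of radius $a$ and the Fourier frame, $\Theta=1/(\pi a)$. The exponent is then independent of $d$. For the Legendre frame, $\Theta=\sqrt{1-a^2}/a$ if $d=1$ or $a\le1/\sqrt2$, and $\Theta=1/(2a^2)$ otherwise. In the last case the boundary points that limit the accuracy lie off the coordinate axes.

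## 5 Theoretical analysis

Proofs of the results in this section and of the lemmas in §3 are given in §6.

### 5.1 Main results

Let $\Omega$ and $U=U_r$ be as in §2.2, and let the frame be of either type.

**Theorem 5.1.** *Suppose that $\liminf\kappa_N>1$ and $\log\kappa_N=O(N^{1-\epsilon})$ for some $\epsilon>0$. Then*

$$\lim_{N\to\infty}\frac{\log(1/E_N(\kappa_N))}{\Gamma(\kappa_N)N^{1/3}}=\lim_{N\to\infty}\frac{\log(1/E^{\rm lin}_N(\kappa_N))}{\Gamma(\kappa_N)N^{1/3}}=\frac32.$$

**Theorem 5.2.** *Let $\kappa>1$.*

*(i) If $\gamma<\Gamma(\kappa)$, there is a dual frame with upper frame bound $\kappa^2$ such that $|\langle f,\psi_n\rangle|\le C\exp(-\gamma|n|_\infty^{1/3})$ for all $f\in\mathcal A$ and all $n$.*

*(ii) If $\gamma>\Gamma(\kappa)$, then for every dual frame with upper frame bound $\kappa^2$ there is $f\in\mathcal A$ for which $|\langle f,\psi_n\rangle|\exp(\gamma|n|_\infty^{1/3})$ is unbounded.*

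Thus a fixed expansion must be carried to $27/8$ times the degree before its discarded coefficients are as small as the error of the best $N$-dependent method.

### 5.2 Individual functions

**Corollary 5.3.** *Let $\kappa_N$ be as in Theorem 5.1, and let $R_N:L^2(\Omega)\to X_N$ be any maps with Lipschitz constants at most $\kappa_N$. For $f$ in a residual subset of $H^\infty(U_r)$,*

$$\liminf_{N\to\infty}\frac{\log(1/\|f-R_Nf\|_\Omega)}{\Gamma(\kappa_N)N^{1/3}}\le\frac32.$$

### 5.3 General domains

**Theorem 5.4.** *Let $\Omega$ be a Lipschitz domain with $\overline\Omega\subset D$, and let $U$ be a bounded open neighbourhood of $\overline\Omega$ in $\mathbb C^d$. There are $c,C>0$ such that, for all large $N$ and $2\le\kappa\le e^{cN}$,*

$$c\,(N\log^2\kappa)^{1/3}\le\log\frac1{E_N^{\rm lin}(\kappa)}\le\log\frac1{E_N(\kappa)}\le C\,(N\log^2(N\kappa))^{1/3}.$$

## 6 Proofs of the main results

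For a weight $\omega$ and $\operatorname{Re}z>0$, define

$$W(z)=\frac1\pi\int_{\mathbb R}\frac{z\,\omega(\xi)}{z^2+\xi^2}\,d\xi.$$

Let $P_\eta$ be the Poisson kernel. Since $\omega$ is even and nondecreasing in $|\xi|$,

$$\operatorname{Re}W(\eta+i\xi)=(P_\eta*\omega)(\xi)\ge W(\eta)\ge0.\tag{6.1}$$

For small $\eta>0$ we have $0\le W'(\eta)\le\tau(\omega)$. As $\eta\to0$, both $W(\eta)/\eta$ and $W'(\eta)$ tend to $\tau(\omega)$, and $P_\eta*\omega\to\omega$ uniformly.

### 6.1 Lower bounds

The first lemma gives the layer in which an extension is forced.

**Lemma 6.1.** *Let $\omega$ be a weight, $0<\tau'<\tau(\omega)$ and $\epsilon,A>0$. There is an open set $V\subset D$ meeting $\partial\Omega$ with the following property. Suppose that $L\to\infty$, that $M\ge L^{1+\epsilon}$, and that $q$ is a polynomial of degree at most $AL$ with $\|q\|_\Omega=1$. Let $F=q$ on $\Omega$, with*

$$\|F\|_D\le e^{o(L)},\qquad \operatorname{dist}(F,X_n)\le e^{o(L)-L\omega(n/M)}\quad\text{uniformly in }n\ge0.$$

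*Then the $L^2$ norm of $F-q$ on $V\cap\{\varrho<1+\Theta\tau'L/M\}$ tends to zero.*

*Proof.* Choose $\lambda<1$ with $\lambda^3\tau(\omega)>\tau'$. The weight $\tilde\omega(\xi)=\lambda\omega(\lambda\xi)$ has delay $\lambda^2\tau(\omega)$. We can therefore fix $\eta,\delta>0$ such that its function $\tilde W$ satisfies

$$\tilde W(\eta)>\eta\tau'/\lambda+3\delta.\tag{6.2}$$

Take a boundary point and an index attaining (2.2). By symmetry and relabelling, we may assume that $\partial_s\varrho=\Theta$ there, in the coordinates $(s,x')$ with $x_1=h(s)$. Choose a box $I\times I'$ around this point on which $\partial_s\varrho\ge\lambda\Theta$ and whose closure lies in $U_{\delta/(2A)}$. By (2.1), $|q|\le e^{\delta L}$ on a fixed complex neighbourhood of the box when $L$ is large.

Fix $1<\sigma<\min\{1+\epsilon,3\}$. Let $\zeta_0\in G^\sigma$ be supported in $I$ and equal to $1$ on a smaller interval $I_0$ around the point. Shrink $I'$ so that $\partial\Omega$ crosses each segment $I_0\times\{x'\}$, say at $s_0(x')$, and put $V=I_0\times I'$. The function $H=\zeta_0(s)(F-q)$ vanishes for $s<s_0(x')$.

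Let $\widehat H$ be its Fourier transform in $s$, and let $Z(\xi)$ be the $L^2$ norm of $\widehat H$ over frequencies of modulus greater than $\xi$ and over $x'\in I'$. We claim that, for large $L$,

$$Z(\xi)\le e^{2\delta L-L\omega(\lambda\xi/M)},\qquad\xi\ge0.\tag{6.3}$$

If $\omega(\lambda\xi/M)=0$, this follows from Plancherel's theorem. Otherwise $\xi\ge cM$. Put $n=\lceil\lambda\xi\rceil$ and write

$$H=\zeta_0(F-S_nF)+\zeta_0S_nF-\zeta_0q.$$

The first term is controlled by hypothesis. In the second, $S_nF$ is a trigonometric polynomial of degree $n$ in $s$, whose coefficients have $L^2(I')$ norms at most $Cn\|F\|_D$. The decay of $\widehat{\zeta_0}$ bounds its contribution by $e^{o(L)-c\xi^{1/\sigma}}$. The third term contributes at most $Ce^{\delta L-c\xi^{1/\sigma}}$. Finally, $\xi^{1/\sigma}/(L(\xi/M)^{1/3})\to\infty$ uniformly for $\xi\ge cM$. This proves (6.3).

Integrating (6.3) over the level sets of $\omega$ gives

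$$\iint|\widehat H|^2e^{2L\tilde\omega(\xi/M)}\,d\xi\,dx'\le Ce^{4\delta L}.$$

For almost every $x'$, the Laplace transform $\mathcal H$ of $H(s_0+\cdot\,,x')$ lies in the Hardy space $H^2$ of the right half-plane. Hence $\log|\mathcal H|$ is at most the Poisson integral of its boundary values [10, Ch. II]. By (6.1) and Jensen's inequality,

$$|\mathcal H(\eta M+i\xi)|^2e^{2L\tilde W(\eta)}\le\Big(P_{\eta M}*\big(|\widehat H|^2e^{2L\tilde\omega(\cdot/M)}\big)\Big)(\xi).$$

Integrating in $\xi$ and $x'$ yields

$$\iint e^{-2\eta M(s-s_0)}|H|^2\,ds\,dx'\le Ce^{4\delta L-2L\tilde W(\eta)}.$$

On the set in the statement, $s-s_0\le\tau'L/(\lambda M)$. By (6.2), the squared norm there is $O(e^{-2\delta L})$. ∎

The second lemma shows that the growth $b(t)$ occurs near every boundary point.

**Lemma 6.2.** *Let $V$ be an open set meeting $\partial\Omega$, let $\delta>0$, and put $V_{k,t}=V\cap\{1<\varrho<1+t^2/(2k^2)\}$. For large $k$ there is a polynomial $q$ of degree at most $k$ with $\|q\|_\Omega=1$ such that*

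*(i) $\|q\|_{V_{k,t}}\ge b(t)-\delta$, if $t$ is fixed;*

*(ii) $\|q\|_{V_{k,t}}\ge e^{(1-\delta)t}$, if $t\to\infty$ and $t/k\to0$.*

*Proof.* Take a nonzero $A\in C_c^\infty(0,1)$ and define $G$ by

$$G(|z|)=(2\pi)^{-d}\int_{\mathbb R^{d+1}}A(|w|)e^{iw\cdot z}\,dw,\qquad z\in\mathbb R^{d+1}.$$

Then $G$ is even and entire, has spectrum in $[-1,1]$, and decays rapidly in horizontal strips. Integrating out $d-1$ variables gives

$$\Psi(u):=\int_{\mathbb R^{d-1}}G\big(\sqrt{u+|z|^2}\big)\,dz=\int_0^1A(w)J_0(w\sqrt u)\,w\,dw.\tag{6.4}$$

This holds first for $u\ge0$, and then for all $u$ because both sides are entire.

By Poisson summation, $g_k(\cos\theta)=\sum_{n\in\mathbb Z}G(k(\theta+2\pi n))$ defines a polynomial of degree at most $k$. It satisfies $g_k(1-u/(2k^2))\to G(\sqrt u)$ locally uniformly. For fixed $u_0$ and $l$ we also have

$$|g_k(1-u/(2k^2))|\le C(1+|u|)^{-l},\qquad -u_0\le u\le4k^2+u_0.\tag{6.5}$$

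If $d\ge2$, the Gauss curvature of $\partial\Omega$ is analytic and not identically zero, so it is positive on a dense open set. Choose a continuous $\theta_0\ge0$, not identically zero, supported in the part of this set that lies in $V$. For $d=1$, take the indicator of an endpoint in $V$. Put

$$q_k(x)=k^{d-1}\int_{\partial\Omega}\theta_0(y')\,g_k(\nabla\varrho(y')\cdot x)\,d\mu(y').$$

For $x=\varrho y$ with $\varrho=1-u/(2k^2)$,

$$2k^2\big(1-\nabla\varrho(y')\cdot x\big)=u+2k^2\varrho\,\big(1-\nabla\varrho(y')\cdot y\big).$$

For $y'\in\operatorname{supp}\theta_0$, the last bracket is at least $c|y-y'|^2$. As $y'\to y$, it is asymptotic to a positive definite quadratic form in $y'-y$. Rescale $y'-y$ by $k$ and use (6.5). This gives

$$q_k(\varrho y)\to a(y)\Psi(u),\qquad |q_k(\varrho y)|\le C(1+|u|)^{-1}\quad(-u_0\le u\le2k^2),$$

where $a$ is a positive continuous multiple of $\theta_0$. By dominated convergence, (6.4) and the Plancherel identity for the Hankel transform,

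$$\frac{\|q_k\|^2_{V_{k,t}}}{\|q_k\|_\Omega^2}\to\frac{\int_0^t\big|\int_0^1A(w)I_0(wv)\,w\,dw\big|^2v\,dv}{\int_0^1|A(w)|^2w\,dw}.$$

The supremum of the right side over $A$ is $b(t)^2$. This proves (i).

For (ii), take $A\ge0$ supported in $(1-\delta,1)$. Then $\Psi(-v^2)\ge ce^{(1-2\delta)v}$. Moreover, $|q_k|\le C_1$ on $\Omega$ and $\|q_k\|_\Omega\le C/k$. Fix $t_0$ so large that, for all large $k_0$, we have $|q_{k_0}|\ge C_1e^{(1-3\delta)t_0}$ on a subset of $V_{k_0,t_0}$ of measure at least $ck_0^{-2}$.

Put $l=\lfloor(1-\delta)t/t_0\rfloor$ and $k_0=\lfloor k/l\rfloor$. Then $k_0\to\infty$, and eventually $V_{k_0,t_0}\subset V_{k,t}$. The polynomial $q_{k_0}^l$ has degree at most $k$. Its norm on $\Omega$ is at most $CC_1^l/k_0$, and its norm on $V_{k,t}$ is at least $cC_1^le^{(1-3\delta)t_0l}/k_0$. Normalizing and renaming $\delta$ proves (ii). ∎

*Proof of the lower error bound in Theorem 5.1.* By passing to subsequences and using monotonicity in $\kappa$, we may assume that $\kappa_N$ is constant or tends to infinity. Put $t=t(\kappa_N)$ and $L_N=\frac32\Gamma(\kappa_N)N^{1/3}$. Then $t=o(L_N)$ and $L_N=O(N^{1-2\epsilon/3})$, where we take $\epsilon<1$.

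Suppose that $E_N(\kappa_N)\le e^{-\alpha L_N}$ along a subsequence, with $\alpha>1$. Put

$$k=\lfloor2L_N/(3r)\rfloor,\qquad L=\alpha L_N/3,\qquad M=N,\qquad\tau'=2\alpha^{-1/3}/\pi.$$

Choose a weight $\omega\le1_{\{|\xi|>1\}}$ with delay greater than $\tau'$, and take $V$ from Lemma 6.1. Take $q$ from Lemma 6.2 with $\alpha^{1/4}t$ in place of $t$.

By (2.1), there is $p\in X_N$ with $\|p\|_D\le\kappa_N$ and $\|p-q\|_\Omega\le e^{o(L)-L}$. The function $F$ equal to $q$ on $\Omega$ and to $p$ elsewhere satisfies the hypotheses of Lemma 6.1. By (1.1),

$$2k^2\,\Theta\tau'L/N\sim\alpha^{2/3}t^2,$$

so $\|p-q\|$ tends to zero on $V_{k,\alpha^{1/4}t}$.

For constant $\kappa$, Lemma 6.2(i) now gives $\kappa^2\ge1+(b(\alpha^{1/4}t)-\delta)^2$. For $\kappa_N\to\infty$, part (ii) gives $\kappa_N\ge e^{(1-\delta)\alpha^{1/4}t}-o(1)$. For small $\delta$, each contradicts the definition of $t$. ∎

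*Proof of Theorem 5.2(ii).* If the assertion fails, the uniform boundedness principle gives, for $\Gamma(\kappa)<\gamma'<\gamma$,

$$\operatorname{dist}(\mathcal Ef,X_n)\le Ce^{-\gamma'n^{1/3}},\qquad f\in\mathcal A.$$

Let $q$ have degree at most $k$ and $\|q\|_\Omega=1$. By (2.1), $F=\mathcal Eq$ satisfies the hypotheses of Lemma 6.1 with

$$L=rk,\qquad M=(L/\gamma')^3,\qquad\omega(\xi)=(|\xi|^{1/3}-1)_+.$$

The resulting layer has width $t'^2/(2k^2)$, where $t'^2=2\Theta\tau'\gamma'^3/r^2$. For $\tau'$ close to $1/\pi$ we have $t'>t(\kappa)$. Lemma 6.2(i) then gives $\kappa^2\ge1+b(t')^2$, a contradiction. ∎

*Proof of Corollary 5.3.* For $\alpha>1$ and $n\in\mathbb N$, the set of $f$ with $\|f-R_Nf\|_\Omega\le e^{-\alpha L_N}$ for all $N\ge n$ is closed in $H^\infty(U_r)$. Suppose that it contains $f_0+\eta\mathcal A$ for some $\eta>0$. For $g\in\mathcal A$, put

$$p=\big(R_N(f_0+\eta g)-R_Nf_0\big)/\eta.$$

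Then $\|p\|_D\le\kappa_N\|g\|_\Omega$ and $\|g-p\|_\Omega\le2e^{-\alpha L_N}/\eta$. This contradicts the lower bound just proved. So these sets are nowhere dense, and Baire's theorem applies. ∎

### 6.2 Profiles and filters

*Proof of Lemma 3.1.* The substitutions $u=e^{-x}$ and $v=te^{-y}$ turn $\mathcal K$ unitarily into the operator on $L^2(\mathbb R)$ with kernel $k(x+y)$, where

$$k(x)=wI_0(w)\,m(w^2/t^2),\qquad w=te^{-x}.$$

Its norm is $\|\widehat k\|_\infty$. Its compression to $x,y>0$ is a Hankel operator of norm $b(t)$.

Start with any profile. Nehari's theorem on the line [14, Ch. 1] states that this Hankel norm is the distance in $L^\infty$ from $\widehat k$ to the bounded functions whose inverse transforms are supported in $(-\infty,0]$. Choose such a function $g$ with $\|\widehat k-g\|_\infty\le b(t)+\delta/3$.

Let $\Phi$ be a probability density whose inverse transform lies in $C_c^\infty$. Let $\varphi\in C_c^\infty(-\infty,0)$ be another probability density. Since $\widehat k\in C_0(\mathbb R)$, we can concentrate both near $0$ so that $\Phi*\widehat k$ and $\widehat\varphi\,\widehat k$ are within $\delta/3$ of $\widehat k$.

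Then $\widehat\varphi\,(\Phi*g)=\widehat{k_1}$ for some $k_1\in C_c^\infty(-\infty,0)$, and $\|\widehat k-\widehat{k_1}\|_\infty\le b(t)+\delta$. The kernel $k-k_1$ corresponds to the required profile. ∎

*Proof of Lemma 3.2.* Write $\tau=\tau(\omega)$, and let $m$ vanish on $[T_0,\infty)$, where $T_0<T$. Choose $\eta>0$ so small that $\|P_\eta*\omega-\omega\|_\infty\le\delta/2$ and that $\tau_\eta=W'(\eta)$ satisfies $\tau-\tau_\eta<T-T_0$.

Let $B$ be the Laplace transform of $-m'(\cdot+\tau_\eta)$. The latter function is supported in $(0,T_0-\tau_\eta]$, and $B(0)=1$. For $\operatorname{Re}z>-\eta L$, put

$$B_L(z)=B(z)\exp\big(-L[W(\eta+z/L)-W(\eta)]\big),\qquad k_L(u)=\frac1{2\pi}\int B_L(i\xi)e^{i\xi u}\,d\xi.$$

By (6.1) and the choice of $\eta$,

$$|B_L(i\xi)|\le|B(i\xi)|\min\{1,e^{\delta L-L\omega(\xi/L)}\}.$$

Since $\operatorname{Re}W\ge0$, we may move the contour to the right, which shows that $k_L=0$ on $(-\infty,0)$. Moving it to $\operatorname{Re}z=-\eta L/2$, and using (6.1) with $W(\eta)-W(\eta/2)\le\tau\eta/2$, gives

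$$|k_L(u)|\le C\exp\Big(\frac{\eta L}2\,(T_0+\tau-\tau_\eta-u)\Big).$$

This is at most $Ce^{-cLu}$ for $u\ge T$.

Finally, $B_L(i\xi)\to B(i\xi)e^{-i\tau_\eta\xi}$, with majorant $|B(i\xi)|$. Hence $k_L\to-m'$ uniformly. Since $\int k_L=B_L(0)=1$, the function $m_L(u)=1-\int_0^uk_L$ has all the stated properties. ∎

### 6.3 Upper bounds

For $f\in\mathcal A$, write $g_j(\varrho y)=f_j(y)Q_j(\varrho)$.

**Lemma 6.3.** *Given $\delta>0$ and $\lambda=1-\delta$, one can choose $\epsilon_0\le\delta$ so that the following holds uniformly for $f\in\mathcal A$. The $g_j$ are holomorphic and $O(e^{-(r-\delta)j})$ on a fixed complex neighbourhood of the shell $|\varrho-1|\le\epsilon_0$. If $\chi=m_L((\varrho-1)/\ell)$ is built from the weight $\omega$, and $\ell\le1$, then*

$$\operatorname{dist}(\zeta\chi g_j,X_n)\le\frac C\ell\,e^{-(r-\delta)j}\Big[e^{\delta L-L\omega(\lambda n\ell/(\Theta L))}+e^{-cn^{1/\sigma}}\Big].\tag{6.6}$$

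*Proof.* For $y$ in a complex neighbourhood of $\partial\Omega$, the function $w\mapsto f(wy)$ is holomorphic and bounded by $1$ on $\mathcal B_{r-\delta/2}$. Bernstein's approximation theorem and the orthogonality of $Q_j$ give $|f_j(y)|\le Ce^{-(r-\delta/2)j}$. By (3.1), $|Q_j|\le Ce^{\delta j/2}$ near $1$. This proves the first assertion. Decrease $\epsilon_0$ so that the closed shell lies in $D$ and $|\partial_s\varrho|\le\Theta/\sqrt\lambda$ on it, for each substitution $x_i=h(s)$.

Next let $g$ be holomorphic and bounded by $1$ on this neighbourhood. We claim that

$$\operatorname{dist}(\zeta ge^{i\nu\varrho},X_n)\le Ce^{-cn^{1/\sigma}},\qquad|\nu|\le\lambda n/\Theta.\tag{6.7}$$

Since $S_n$ is a product of commuting one-dimensional projections, it suffices to approximate in one variable $x_i=h(s)$, uniformly in the others. We use the partial Fourier sum in $s$. In the Legendre case this is a polynomial in $\sin s$, by the symmetry $s\mapsto\pi-s$.

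The error is bounded by a constant times the sum, over $|n'|>n$, of

$$\Big|\int\zeta g\,e^{i(\nu\varrho-n's)}\,ds\Big|.$$

On the shell, $|\nu\,\partial_s\varrho/n'|\le\sqrt\lambda<1$. After a fixed $G^\sigma$ partition of unity, $s\mapsto s-\nu\varrho/n'$ is an analytic change of variable with uniform bounds. It turns the integral into the Fourier transform, at $n'$, of a function from a bounded subset of $G^\sigma$. This proves (6.7).

Finally, with $u=(\varrho-1)/\ell$,

$$m_L(u)=1+\frac u{2\pi}\int_{\mathbb R}\int_0^1\widehat{m_L'}(\xi)\,e^{i\theta\xi u}\,d\theta\,d\xi.$$

Apply (6.7) to the constant term and to the part with $|\xi|\le\lambda n\ell/\Theta$. Bound the remaining part pointwise by Lemma 3.2. This gives (6.6). ∎

We next estimate the norm. By Cauchy–Schwarz, any set of terms in (3.3) defines an operator $L^2(\Omega)\to L^2(D\setminus\Omega)$ of norm at most $(2\sum Y_j)^{1/2}$, where

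$$Y_j=\int_1^\infty|\zeta\chi_jQ_j|^2\varrho^{d-1}\,d\varrho.$$

Suppose that $\chi_j=m_L((\varrho-1)/\ell_j)$ is as in Definition 3.3 or 3.4, with $\delta$ small, $J$ large and $t=o(L)$. Then (3.1) and Lemma 3.2 give

$$Y_j\le C(j+1)\ell_j\int_0^\infty|m_L(u)|^2e^{2(1+\delta)t\sqrt u}\,du\le C_m(j+1)\ell_j\,e^{2(1+\delta)t\sqrt T}.\tag{6.8}$$

The part of the integral with $u\ge T$ is $O(e^{-cL})$, and $C_m$ depends only on $m$ and $d$.

**Lemma 6.4.** *Fix $t$, $m$ and $\delta$. In either definition, the terms $j\ge J$ of (3.3) define an operator $L^2(\Omega)\to L^2(D\setminus\Omega)$ of norm at most $\|\mathcal K\|+o(1)$ as $J\to\infty$.*

*Proof.* Put $\varrho=1+v^2/2$ and $A_j(v)=\sqrt v\,\varrho^{(d-1)/2}\zeta\chi_jQ_j$. Let $T'=t\sqrt T$. By (3.2) and Lemma 3.2, uniformly for $j\ge J$, $u\in[j,j+2)$ and $jv\le T'$,

$$A_j(v)=K(uv)+o(1)\sqrt{uv}.$$

The kernel $\sqrt{uv}\,1_{\{uv\le2T'\}}$ has operator norm at most $2T'$, by the substitution used for Lemma 3.1. For $jv>T'$ we have $K(uv)=0$. The corresponding part of $(A_j)$ has Hilbert–Schmidt norm $o(1)$, by the estimate following (6.8) and $L\ge rj$.

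Let $(c_j)$ be supported on the indices in use of one parity. Set $g(u)=c_j/\sqrt2$ on $[j,j+2)$ for these indices, and $g=0$ elsewhere. Then $\|g\|=\|c\|$. Comparing $\sqrt2\sum c_jA_j$ with $\mathcal Kg$ gives

$$\Big\|\sum c_jA_j\Big\|^2_{L^2(dv)}\le\tfrac12\big(\|\mathcal K\|+o(1)\big)^2\sum|c_j|^2.$$

Apply this with $c_j=f_j(y)$ and integrate over $\partial\Omega$. The even and odd parts are orthogonal, by the symmetry $y\mapsto-y$. Since $\sum\int|f_j|^2d\mu=2\|f\|_\Omega^2$, the result follows. ∎

*Proof of Theorem 5.2(i).* Take $t<t(\kappa)$. By Lemma 3.1, choose a profile with $\|\mathcal K\|<\sqrt{\kappa^2-1}$, and use Definition 3.3. By (3.1), $\sum_{j<J}Y_j=O(1/J)$. Lemma 6.4 therefore gives $\|\mathcal E\|\le\kappa$ once $J$ is large.

For $f\in\mathcal A$,

$$\mathcal Ef=(1-\zeta)1_\Omega f+\sum_j\zeta\chi_jg_j.\tag{6.9}$$

The first term and the terms $j<J$ are compactly supported and bounded in $G^\sigma$. Their distances to $X_n$ are $O(e^{-cn^{1/\sigma}})$. For $j\ge J$ we have $L=rj$ and

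$$L\,\omega\Big(\frac{\lambda n\ell_j}{\Theta L}\Big)=(\gamma_1n^{1/3}-rj)_+,\qquad\gamma_1=\Big(\frac{\lambda^2\pi r^2t^2}{2\Theta}\Big)^{1/3}.$$

Summing (6.6), and using $\sigma<3$, gives

$$\operatorname{dist}(\mathcal Ef,X_n)\le Ce^{-cn^{1/\sigma}}+C\sum_je^{(2+r)\delta j-\max\{rj,\ \gamma_1n^{1/3}\}}\le Ce^{-(1-O(\delta))\gamma_1n^{1/3}}.$$

For $t$ close to $t(\kappa)$ and $\delta$ small, the constant in the last exponent exceeds $\gamma$. Since $|\langle f,\psi_n\rangle|\le\operatorname{dist}(\mathcal Ef,X_{|n|_\infty-1})$ for $n\ne0$, the result follows. ∎

*Proof of the upper error bound in Theorem 5.1.* As before, we may assume that $\kappa_N$ is constant or tends to infinity. We use Definition 3.4, with $\sigma$ so close to $1$ that $L=o(N^{1/\sigma})$.

For constant $\kappa$, choose $t$ and $m$ as in the preceding proof. We have $\sum_{j<J}(j+1)\ell_j=O(\delta^2t^2)$. By (6.8) and Lemma 6.4, $\|\mathcal E\|\le\kappa$ if $\delta$ is small and $N$ is large.

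For $\kappa_N\to\infty$, take $t=(1-3\delta)t(\kappa_N)$ and any profile with $T=1+\delta$. Now $\sum_j(j+1)\ell_j\le C_\delta t^2$, so (6.8) gives

$$\|\mathcal E\|\le1+C_\delta\,t\,e^{(1+\delta)^{3/2}t}\le\kappa_N$$

for large $N$. In both cases $\|R_N\|\le\kappa_N$.

It remains to estimate $\|f-R_Nf\|_\Omega\le\operatorname{dist}(\mathcal Ef,X_N)$. Use (6.9), reading $\chi_j$ as $1_\Omega$ for $j>L/r$. By Lemma 6.3, these terms sum to $O(e^{-(1-\delta/r)L})$. The first term of (6.9) contributes $O(e^{-cN^{1/\sigma}})$. For $j\le L/r$, inequalities (3.4), (3.5) and (6.6) give

$$\operatorname{dist}(\zeta\chi_jg_j,X_N)\le CNe^{-(r-\delta)j}\Big[e^{\delta L-\lambda^2(L-rj)}+e^{-cN^{1/\sigma}}\Big].$$

Since $\log N=o(L)$, the total is at most $e^{-(1-O(\delta))L}$. The ratio $L/(\frac32\Gamma(\kappa_N)N^{1/3})$ can be made arbitrarily close to $1$, and $\delta$ can be made arbitrarily small. This completes the proof. ∎

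### 6.4 Lipschitz domains

*Proof of Theorem 5.4.* Let $\Omega_\ell$ be the real $\ell$-neighbourhood of $\Omega$. For small $\ell$ and polynomials $q$ of degree at most $k$, apply the one-dimensional Nikolskii and Bernstein growth inequalities on segments transversal to the boundary in each Lipschitz chart. This gives

$$\|q\|^2_{\Omega_\ell\setminus\Omega}\le Ck^2\ell\,e^{Ck\sqrt\ell}\|q\|_\Omega^2.\tag{6.10}$$

Let $\Pi_k$ be the orthogonal projection in $L^2(\Omega)$ onto these polynomials. Compact subsets of $\mathbb R^d$ are polynomially convex, so the quantitative Oka–Weil theorem [11] gives $\|f-\Pi_kf\|_\Omega\le Ce^{-ck}$ on $\mathcal A$.

Convolve $1_{\Omega_{\ell/2}}$ with $k$ mollifiers of radius $\ell/(2k)$. The resulting cutoff $\chi$ satisfies $|\partial_i^l\chi|\le(Ck/\ell)^l$ for $l\le k$. Since $|q|\le C^k\|q\|_\Omega$ on bounded subsets of $\mathbb C^d$, Cauchy's estimates give $|\partial_i^k(\chi q)|\le(Ck/\ell)^k\|q\|_\Omega$.

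For $H\in C_c^k(D)$ and $k\le N/2$ we have

$$\operatorname{dist}(H,X_N)\le C(2/N)^k\max_i\|\partial_i^kH\|_D.$$

This follows from Parseval's identity in the Fourier case and from [18, Thm. 3.11] in the Legendre case. Take $\ell=Ak/N$, with $A$ a large constant, and $Rf=S_N(\chi\Pi_kf)$. The error on $\mathcal A$ is then $O(e^{-ck})$. By (6.10), $\|R\|\le\kappa$ when $k=\lfloor c(N\log^2\kappa)^{1/3}\rfloor$ with $c$ small. This proves the first inequality, and the second is immediate.

For the third, put $k=\lceil A(N\log^2(N\kappa))^{1/3}\rceil$ and $\ell=k/N$. Given $A\ge1$, the number $\ell$ is as small as we like if $N$ is large and the constant $c$ in $\kappa\le e^{cN}$ is small. Also $\log(N\kappa)\le k$.

Let $q(x)$ be the Chebyshev polynomial of degree $k$ for the projection of $\overline\Omega$ onto the first axis. Let $y\in\overline\Omega$ maximize $x_1$. Then

$$\|q\|_\Omega\le C,\qquad\sup_U|q|\le e^{Ck},\qquad q(y+\ell e_1)\ge\tfrac12e^{ck\sqrt\ell}.$$

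If $E_N(\kappa)\le e^{-A'k}$, there is $p\in X_N$ with $\|p\|_D\le C\kappa$ and $\|p-q\|_\Omega\le e^{(C-A')k}$. Put $g(z)=(p-q)(y+\ell z)$. On a fixed large complex ball, $|g|\le e^{Ck}$, because $|p(x)|\le CN^de^{CN|\operatorname{Im}x|}\|p\|_D$ near $y$.

By the cone condition, $(\Omega-y)/\ell$ contains a cube $Q$ of fixed size in the unit ball. Truncate the Taylor series of $g$ at degree $n$, and bound the resulting polynomial by $C^n$ times its norm on $Q$. If the ball is large enough, this gives

$$|g(e_1)|\le C^n\|g\|_Q+Ce^{Ck-n}.$$

Choose $n$ to be a large multiple of $k$, and then choose $A'$ large. We obtain $|g(e_1)|\le1$, and hence

$$\tfrac12\exp\big(c\,k^{3/2}N^{-1/2}\big)\le1+CN^d\kappa.$$

This is false when $A$ is large. Therefore $E_N(\kappa)>e^{-A'k}$. ∎
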